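# Separate Coding Nearly Minimizes Distortion over Gaussian MAC Channels When Gains and Measurement Noises Are Both Widely Spaced

Claude

*Autonomous unpublished manuscript*

## Abstract

Separate source and channel coding is a poor way to estimate a Gaussian source over a Gaussian multiple access channel (MAC) from many identical sensors. Wei, Kannan, Iyengar and Rao found numerically that it can beat both uncoded transmission and a joint scheme when two sensors are very unlike. We ask how it then compares with the best of all codes. We consider $L$ sensors with independent Gaussian measurement noise, one channel use per source sample, no feedback, and a total power constraint. We first prove a converse for every such network. We then show that, at equal total power, separate coding has at most $256\,m_gm_s$ times the minimum mean squared error, whatever the value of $L$. Here $m_g$ and $m_s$ are the largest numbers of channel gains and of measurement noise levels that lie in one octave. If the gains are spaced by factors of at least $M$, and so are the noise levels, the ratio is at most $4/3+O(M^{-1/2})$ for large $M$. It is $1+O(M^{-1/2})$ if, in addition, every link would have signal-to-noise ratio at least $M$ when given the whole power budget. Finally, the product $m_gm_s$ is shown to be tight up to a factor of order $\log^2L$, so neither kind of spacing suffices alone.

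## 1 Introduction

Sensors that report to a common fusion center seldom work under equal conditions. A node near the monitored source measures well but has a weak link, and a node near the fusion center has the opposite problem. Most systems compress the measurements first and then protect the bits with channel codes. It is therefore useful to know how much accuracy this architecture gives up for a given power budget.

For homogeneous Gaussian networks the loss is understood. It can grow without bound with the number of sensors [2], and uncoded transmission is exactly optimal [3]. Uncoded transmission remains optimal when observation qualities are proportional to channel qualities [4]. Bounds for other asymmetric networks appear in [5], and energy bounds for symmetric networks with free bandwidth in [6].

Wei, Kannan, Iyengar and Rao [1] compared three schemes in inhomogeneous networks: separate source and channel coding (SSCC), a joint scheme that transmits scaled quantizer outputs (JSCC), and uncoded transmission. In their two-sensor experiments, SSCC won at small distortion when one sensor was near the source and the other near the fusion center. That comparison does not tell us whether SSCC is a good code there or only the best of three poor ones.

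In this paper we compare SSCC with all codes. The usual route would be to compare it with the cut-set bound, as is done for relay networks in [7]. We will see that this route must lose a factor that grows with $L$, so a new converse is needed. To our knowledge, no earlier result bounds the loss of separation on this channel uniformly in the network size, or shows that inhomogeneity can make it vanish.

Our contributions are the following.

- A converse is proved for arbitrary gains and noise levels. It charges every code for the measurement noise that it forwards, and it has nearly the form of the SSCC region.
- The ratio of the SSCC distortion to the optimal distortion, at equal total power, is bounded in terms of how crowded the gains and the noise levels are. The bound tends to one, uniformly in $L$, when both become widely spaced and all links become strong.
- The bound is tight up to a factor of order $\log^2L$. In particular, the worst ratio over $L$-sensor networks lies between a constant times $L^2/\log^2L$ and $64L^2$.
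- On a family of widely spaced networks, the cut-set bound is loose by a factor of order at least $L/\log L$. As the size and spacing of these networks grow, uncoded transmission and JSCC attain at most about half of the optimal signal-to-distortion ratio in dB.

Section 2 gives the model and Section 3 the converse. Section 4 bounds the loss of SSCC. Section 5 examines the sharpness of the bound, and Section 6 evaluates it.

## 2 System Model

We use the model of [1], with the source and channel noise variances scaled to one. Logarithms are natural. Over a block of length $n$, the source is $X_0\sim\mathcal N(0,I_n)$. Each of $L\ge2$ sensors observes $X_j=X_0+N_j$, where $N_j\sim\mathcal N(0,I_n/s_j)$ and $0<s_j<\infty$ is its signal-to-measurement-noise ratio (SMNR). Sensor $j$ transmits an arbitrary measurable function $Y_j\in\mathbb R^n$ of $X_j$, with power $P_j=\frac1nE\|Y_j\|^2$. The fusion center receives
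$$Z=\sum_{j=1}^L\sqrt{g_j}\,Y_j+W,\qquad W\sim\mathcal N(0,I_n),\quad g_j>0 .$$
The vectors $X_0,N_1,\dots,N_L,W$ are independent. Let $D^*(P)$ be the infimum of $\frac1nE\|X_0-\hat X_0(Z)\|^2$ over all block lengths and all codes with $\sum_jP_j\le P$, where $P>0$.

The performance of SSCC follows from the Gaussian CEO rate region [8, 9] and the MAC capacity region; see [1, Section 3.2]. For $r_j\ge0$, put $q_j=s_j(1-e^{-r_j})$ and $1/D=1+\sum_jq_j$. The conditions are
$$\frac1D\exp\Big(\sum_{j\in S}r_j\Big)\le\Big(1+\sum_{j\notin S}q_j\Big)\Big(1+\sum_{j\in S}g_jP_j\Big)\quad\text{for all }S\subseteq\{1,\dots,L\}.\tag{1}$$
Our $r_j$ is twice the corresponding rate of [1], in nats. The SSCC distortion $D_S(P)$ is the infimum of $D$ subject to (1) and $\sum_jP_j\le P$. Clearly $D^*(P)\le D_S(P)\le1$.

**Definition 1.** The *crowding* of a list of positive numbers, sorted as $a_1\le\dots\le a_L$, is
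$$\mu=\max_k\frac{a_1+\dots+a_{k-1}}{a_k}.$$
With it we associate
$$B=\sqrt{\mu(1+\mu)},\qquad \lambda=\big(\sqrt\mu+\sqrt{1+\mu}\big)^2=1+2\mu+2B .$$
We write $\mu_g,\lambda_g$ for the gains and $\mu_s,\lambda_s$ for the SMNRs. The two lists are sorted separately.

Equal values give $\mu=L-1$. Widely spaced values give $\mu$ close to $0$ and $\lambda$ close to $1$.

## 3 A Converse for Arbitrary Networks and Its Relationship with Separate Coding

Fix any code and any labeling of the sensors. Let $\bar s_k=s_1+\dots+s_k$, and define
$$U_k=\sum_{j\le k}\sqrt{g_j}\,Y_j+W,\qquad \Xi_k=\sum_{j\le k}s_jN_j,$$
$$r_k=\frac2nI(N_k;U_k|X_0),\qquad F_k=\frac1nE\big\|E[\Xi_k|X_0,U_k]\big\|^2 .$$
Thus $U_k$ is what would be received if only the first $k$ sensors transmitted. The $r_k$ are finite because the powers are finite. They play the role of the auxiliary rates of [8, 9], but they are measured on partial sums, since a general code has no individual messages.

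### 3.1 Information Carried by the Partial Sums

The first lemma is an instance of Efroimovich's inequality [10]. We derive it from Stam's inequality [11]: a smooth density $p$ on $\mathbb R^n$ with finite variance and finite Fisher information $J=\int p\,\|\nabla\log p\|^2$ has entropy at least $\frac n2\log(2\pi e\,n/J)$.

**Lemma 1.** $I(X_0;U_k)\le\frac n2\log(1+F_k)$.

*Proof.* Let $T=\sum_{j\le k}s_jX_j=\bar s_kX_0+\Xi_k$. The error $X_0-T/(1+\bar s_k)$ is $\mathcal N(0,I_n/(1+\bar s_k))$ and is independent of $(X_1,\dots,X_k,W)$, hence of $(T,U_k)$. The density $p(x|u)$ of $X_0$ given $U_k=u$ is therefore a Gaussian mixture. Differentiating it gives
$$\nabla_x\log p(x|u)=E\big[T-(1+\bar s_k)X_0\,\big|\,X_0=x,U_k=u\big]=E[\Xi_k|X_0=x,U_k=u]-x .$$
Since $\Xi_k$ and $X_0$ are uncorrelated, the Fisher information of $p(\cdot|U_k)$ has mean $n(1+F_k)$. Stam's and Jensen's inequalities give $h(X_0|U_k)\ge\frac n2\log\frac{2\pi e}{1+F_k}$. ∎

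Next put $x_k=1-e^{-r_k}$, and define
$$\Phi_0=0,\qquad \Phi_k=\min\Big\{\big(\sqrt{\Phi_{k-1}}+\sqrt{s_kx_k}\big)^2,\ \bar s_k\Big\}.\tag{2}$$

**Lemma 2.** $F_k\le\Phi_k$.

*Proof.* We have $F_0=0$ and $F_k\le\frac1nE\|\Xi_k\|^2=\bar s_k$. Split $\Xi_k=\Xi_{k-1}+s_kN_k$.

The pair $(X_0,U_k)$ is a function of $(X_0,U_{k-1},N_k)$, and $N_k$ is independent of $(X_0,U_{k-1},\Xi_{k-1})$. Hence
$$E\big\|E[\Xi_{k-1}|X_0,U_k]\big\|^2\le E\big\|E[\Xi_{k-1}|X_0,U_{k-1},N_k]\big\|^2=nF_{k-1}.$$

For the other term, $h(N_k|X_0,U_k)=\frac n2\log(2\pi e\,e^{-r_k}/s_k)$. The error in estimating $N_k$ from $(X_0,U_k)$ is therefore at least $e^{-r_k}/s_k$ per sample, so
$$E\big\|E[s_kN_k|X_0,U_k]\big\|^2\le ns_kx_k .$$
The triangle inequality gives $\sqrt{F_k}\le\sqrt{F_{k-1}}+\sqrt{s_kx_k}$, and induction finishes the proof. ∎

### 3.2 The Converse

Define
$$V_k=\Big(\sum_{j>k}\sqrt{g_jP_j}\Big)^2,\qquad \psi(V)=\inf_{0\le\rho<1}\frac{V+2-2\rho}{1-\rho^2}.$$
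The choices $\rho\to1$, $\rho=\frac12$ and $\rho=0$ show that
$$\psi(0)=1,\qquad \psi(V)\le\tfrac43(1+V),\qquad \psi(V)\le2+V.\tag{3}$$

**Theorem 1.** For any code with powers $P_j$ and distortion $D$, and any labeling of the sensors, there are $r_1,\dots,r_L\in[0,\infty)$ such that, with $\Phi_k$ given by (2),
$$\frac1D\exp\Big(\sum_{j>k}r_j\Big)\le(1+\Phi_k)\,\psi(V_k),\qquad k=0,\dots,L.\tag{4}$$

*Proof.* We use an auxiliary receiver with correlated noise, in the spirit of [12, 13]. Take an independent copy $W''$ of $W$, and let
$$W'=\rho W+\sqrt{1-\rho^2}\,W'',\qquad \tilde U=\sum_{j\le k}\sqrt{g_j}\,Y_j+W' .$$
The Gaussian rate-distortion bound gives
$$\frac n2\log\frac1D\le I(X_0;Z)\le I(X_0;\tilde U)+h(Z|\tilde U)-h(Z|\tilde U,X_0).\tag{5}$$

Since $(X_0,\tilde U)$ has the law of $(X_0,U_k)$, Lemmas 1 and 2 bound the first term by $\frac n2\log(1+\Phi_k)$. For the second term, the triangle inequality and the maximum entropy bound give
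$$h(Z|\tilde U)\le h(Z-\tilde U)\le\frac n2\log\big(2\pi e(V_k+2-2\rho)\big).$$

For the third term, write $N_{>k}=(N_{k+1},\dots,N_L)$, which is independent of $(X_0,\tilde U)$. Then
$$h(Z|\tilde U,X_0)=I(N_{>k};Z,\tilde U|X_0)+h(Z|\tilde U,X_0,N_{>k})\ge I(N_{>k};Z|X_0)+h(W|W').$$
In the last entropy we conditioned on $N_1,\dots,N_k$ as well. Here $h(W|W')=\frac n2\log(2\pi e(1-\rho^2))$.

Given $(X_0,N_{>j})$, knowing $Z$ is equivalent to knowing $U_j$. Moreover $N_{>j}$ is independent of $(X_0,N_j,U_j)$. The chain rule therefore gives
$$I(N_{>k};Z|X_0)=\sum_{j>k}I(N_j;Z|X_0,N_{>j})=\sum_{j>k}I(N_j;U_j|X_0)=\frac n2\sum_{j>k}r_j .$$
Substitute these bounds into (5) and optimize over $\rho$. ∎

Compare (4) with (1) for $S=\{k+1,\dots,L\}$. The left sides agree. Apart from the difference between $\psi(V)$ and $1+V$, a general code has only two advantages. Its precisions may add in amplitude, through $\Phi_k$, and so may its received powers, through $V_k$. We show next that the first advantage is controlled by $\mu_s$ and the second by $\mu_g$.

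## 4 Rate and Power Allocations That Bring Separate Coding Close to the Optimum

Both advantages are handled by one weighted inequality of Hardy type.

**Lemma 3.** Let $0<a_1\le\dots\le a_L$ have parameters $\mu,B,\lambda$ as in Definition 1. Let $y_0=0$, $x_k\ge0$ and $0\le y_k\le y_{k-1}+\sqrt{a_kx_k}$. Put $t_0=0$ and $t_i=y_i^2/(a_1+\dots+a_i)$. Then, for $0\le i<L$,
$$\sum_{k>i}\frac{y_k^2-y_{k-1}^2}{a_k}\le\lambda\sum_{k>i}x_k+Bt_i .$$

*Proof.* See Appendix A. ∎

### 4.1 Sensor Selection and Power Allocation

Label the sensors so that $s_1\le\dots\le s_L$. Put $p_0=0$, and let $p_a$ be the largest index that maximizes $g_j$ over $j>p_{a-1}$. The process ends at some $p_m=L$. The gains $\gamma_a=g_{p_a}$ decrease strictly, so the weights
$$w_0=\frac1{\gamma_1},\qquad w_a=\frac1{\gamma_{a+1}}-\frac1{\gamma_a}\quad(1\le a<m)$$
are positive. They sum to $1/g_L$.

Only the sensors $p_1,\dots,p_m$ will transmit. They are decoded from the strongest channel to the weakest, which is the order found in [1, Theorem 4].

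**Lemma 4.** Let $1=K_0\le\dots\le K_m$ and $r'_a\in[0,\infty)$ satisfy $K_a-K_{a-1}=s_{p_a}(1-e^{-r'_a})$. Put
$$T_a=\frac{K_m}{K_a}\exp\Big(\sum_{b>a}r'_b\Big).$$
Then SSCC attains distortion $1/K_m$ with total power $\sum_{a=0}^{m-1}w_a(T_a-1)$.

*Proof.* Give sensor $p_a$ the rate parameter $r'_a$ and the received power $Q_a=T_{a-1}-T_a\ge0$. Give all other sensors zero rate and power. Then $T_a=1+\sum_{b>a}Q_b$, and summation by parts shows that $\sum_aQ_a/\gamma_a$ is the stated power.

To check (1), let $S\subseteq\{1,\dots,m\}$ index a set of selected sensors. Start from the precision $1+\sum_{a\notin S}q_{p_a}$ and add the members of $S$ in increasing order. Adding $a$ multiplies the precision by at most $K_a/K_{a-1}$. Hence
$$\frac{K_m\exp(\sum_{a\in S}r'_a)}{1+\sum_{a\notin S}q_{p_a}}\le\prod_{a\in S}\frac{T_{a-1}}{T_a}=\prod_{a\in S}\Big(1+\frac{Q_a}{T_a}\Big)\le1+\sum_{a\in S}Q_a .$$
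The last step telescopes after using $T_a\ge1+\sum_{b\in S,\,b>a}Q_b$. ∎

**Lemma 5.** If $\sum_jP_j\le P$, then $\sum_{a=0}^{m-1}w_aV_{p_a}\le\lambda_gP$.

*Proof.* Expand the squares. The coefficient of $\sqrt{g_ig_jP_iP_j}$ is $w_0+\dots+w_a=1/\gamma_{a+1}$, where $a$ is the largest index with $p_a<\min(i,j)$. By construction $\gamma_{a+1}\ge\max(g_i,g_j)$. The sum is therefore at most
$$\sum_{i,j}\frac{\sqrt{g_ig_jP_iP_j}}{\max(g_i,g_j)} .$$
This expression does not depend on the labeling. With the gains sorted increasingly and $y_k=\sum_{j\le k}\sqrt{g_jP_j}$, it equals $\sum_k(y_k^2-y_{k-1}^2)/g_k$. Apply Lemma 3 with $x_k=P_k$ and $i=0$. ∎

### 4.2 Rate Allocation

The next lemma says that the selected sensors can supply a fixed fraction of the precisions $\Phi_k$ with little more rate than the original code spent. The excess is paid once and does not accumulate over the sensors.

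**Lemma 6.** Let $r_j\in[0,\infty)$, let $\Phi_k$ be given by (2), and put
$$\kappa=2\lambda_s-1,\qquad \xi_b=\frac{\Phi_{p_b}-\Phi_{p_{b-1}}}{\kappa\,s_{p_b}}.$$
Then $0\le\xi_b<1$, and for $0\le a<m$,
$$\sum_{b>a}\log\frac1{1-\xi_b}\le\sum_{j>p_a}r_j+\log\frac{3\lambda_s-2}{\kappa}.$$

*Proof.* Write $\mu,B,\lambda$ for the parameters of the SMNRs, and let $\Delta_k=(\Phi_k-\Phi_{k-1})/s_k$. Both entries of the minimum in (2) are at least $\Phi_{k-1}+s_kx_k$, so $\Delta_k\ge x_k$. Thus $\epsilon_b=\kappa\xi_b-x_{p_b}$ is nonnegative. We bound it in two ways.

First, $\Phi_{p-1}\le\bar s_{p-1}\le\mu s_p$ for every $p$, so (2) gives
$$\epsilon_b\le\big(\sqrt\mu+\sqrt{x_{p_b}}\big)^2-x_{p_b}\le\mu+2\sqrt\mu\le\lambda-1=\frac{\kappa-1}2.\tag{6}$$

Second, $s_k/s_{p_b}\le\min(1,\mu)$ for $k<p_b$, so
$$\epsilon_b=\sum_{p_{b-1}<k\le p_b}\frac{s_k}{s_{p_b}}\Delta_k-x_{p_b}\le\sum_{p_{b-1}<k\le p_b}\big(\Delta_k-x_k+\mu x_k\big).$$
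Apply Lemma 3 with $y_k=\sqrt{\Phi_k}$, for which $t_i\le1$. Since $x_j\le r_j$, we obtain
$$\sum_{b>a}\epsilon_b\le(\lambda-1+\mu)\sum_{j>p_a}r_j+B.\tag{7}$$

Now write
$$1-\xi_b=\frac1\kappa e^{-r_{p_b}}+\frac{\kappa-1}\kappa\Big(1-\frac{\epsilon_b}{\kappa-1}\Big),$$
which is positive by (6). Use the convexity of $-\log$, and the bound $-\log(1-u)\le2u\log2$ on $[0,\frac12]$. This gives
$$\log\frac1{1-\xi_b}\le\frac{r_{p_b}+2\epsilon_b\log2}{\kappa}.$$
Summing over $b>a$ and using (7),
$$\sum_{b>a}\log\frac1{1-\xi_b}\le\frac{1+2(\lambda-1+\mu)\log2}{\kappa}\sum_{j>p_a}r_j+\frac{2B\log2}\kappa .$$
The first fraction is at most one, because $\mu\le(\lambda-1)/4$ and $\frac52\log2<2$. For the last term, put $u=(\lambda-1)/\kappa\in[0,1]$. Since $2B\le\lambda-1$, that term is at most $u\log2\le\log(1+u)=\log\frac{3\lambda-2}{\kappa}$. ∎

### 4.3 The Loss of Separate Coding

**Theorem 2.** For every network of Section 2 and every $P>0$,
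$$D_S(P)\le c\,\lambda_g\,(3\lambda_s-2)\,D^*(P),\qquad c=\min\Big\{\frac43,\ 1+\frac1{P\min_jg_j}\Big\}.$$

*Proof.* Take any code with total power at most $P$ and distortion $D$. Apply Theorem 1 with $s_1\le\dots\le s_L$, and put
$$K=\frac1{c\,\lambda_g(3\lambda_s-2)\,D}.$$
It suffices to show that $D_S(P)\le1/K$. This is trivial if $K\le1$, so assume $K>1$ and set
$$K_a=\min\{K,\ 1+\Phi_{p_a}/\kappa\}.$$

By (4) with $k=L$, we have $K\le1/(\kappa D)\le(1+\Phi_L)/\kappa$. Hence $K_m=K$. Also $0\le K_a-K_{a-1}\le s_{p_a}\xi_a$. Lemma 4 therefore applies, with $r'_a\le-\log(1-\xi_a)$. It remains to bound the power.

If $K_a=K$, then $T_a=1$. Otherwise $K_a\ge(1+\Phi_{p_a})/\kappa$, and Lemma 6 and (4) give
$$T_a\le\frac{(3\lambda_s-2)K}{1+\Phi_{p_a}}\exp\Big(\sum_{j>p_a}r_j\Big)\le\frac{\psi(V_{p_a})}{c\,\lambda_g}.$$

If $c=4/3$, then (3) gives $T_a-1\le V_{p_a}/\lambda_g$ in both cases. The total power is at most $P$ by Lemma 5.

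If $c=1+1/(P\min_jg_j)$, then (3) gives $T_a-1\le(1+V_{p_a})/(c\lambda_g)$ in both cases. By Lemma 5 the total power is at most
$$\frac{1/g_L+\lambda_gP}{c\,\lambda_g}\le P .\qquad∎$$

**Corollary 1.** (a) Suppose that any two gains differ by a factor of at least $M>1$, and that any two SMNRs do too. Then, for every $L$ and every pairing of gains with SMNRs,
$$1\le\frac{D_S(P)}{D^*(P)}\le c\,\frac{(\sqrt M+1)(\sqrt M+5)}{(\sqrt M-1)^2}.$$

(b) If every interval $(x,2x]$ contains the gains of at most $m_g$ sensors and the SMNRs of at most $m_s$ sensors, then $D_S(P)\le256\,m_gm_s\,D^*(P)$.

(c) Every network satisfies $D_S(P)\le64L^2D^*(P)$.

*Proof.* In (a), both crowdings are at most $1/(M-1)$, so $\lambda_g,\lambda_s\le(\sqrt M+1)/(\sqrt M-1)$. In general $\lambda\le4(1+\mu)$, so the factor in Theorem 2 is at most $64(1+\mu_g)(1+\mu_s)$. Summing over octaves gives $1+\mu_g\le2m_g$ and $1+\mu_s\le2m_s$, which proves (b). Part (c) follows from $1+\mu\le L$. ∎

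We do not know whether $c$ can be replaced by $1$ when some links are weak.

**Remark 1.** Theorem 2 compares distortions at equal power. No such bound holds for powers at equal distortion. Let $1/D=1+\bar s_L-\eta$ with $\eta\downarrow0$. SSCC needs $s_je^{-r_j}\le\eta$ for all $j$, so by (1) its power grows at least like $\eta^{-L}$. Uncoded transmission with $\sqrt{g_j}\,Y_j=s_jX_j/\sqrt\eta$ meets the target with power $O(1/\eta)$.

## 5 Comparisons for Crowded and for Widely Spaced Networks

### 5.1 Crowded Networks

The two kinds of crowding can each cause a loss, and the losses can multiply.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For all integers $m_s,m_g\ge1$ and all $\varepsilon>0$, some network with $L=m_s+m_g$ sensors satisfies the hypothesis of Corollary 1(b), has $\mu_s\le m_s-1+\varepsilon$ and $\mu_g\le m_g-1+\varepsilon$, and has
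$$D_S(1)\ge c_0\,\frac{m_gm_s}{\log^2L}\,D^*(1).$$

*Proof.* See Appendix B. ∎

The case $m_g=1$ shows that widely spaced gains alone do not keep the loss bounded. The case $m_s=1$ shows the same for widely spaced SMNRs. Taking both near $L/2$ shows that Corollary 1(c) is tight up to a factor of order $\log^2L$.

### 5.2 Widely Spaced Networks

We now let the measurements improve as the channels weaken, as they do on the line network of [1]. Let $D_A$ and $D_J$ be the least distortions of uncoded transmission and of the JSCC scheme of [1, Theorem 3].

**Theorem 4.** Let $M\ge2$, $P=1$, $s_k=M^k$ and $g_k=LM^{L+1-k}$. For an absolute constant $C$,
$$\frac{M^L}{2eL}\le\frac1{D_S}\le\frac1{D^*}\le C\,\frac{M^L\log L}{L},\qquad \max\Big\{\frac1{D_A},\frac1{D_J}\Big\}\le3L^2M^{(L+1)/2}.$$
On the other hand, the cut-set conditions for uncorrelated inputs,
$$\frac1D\le\Big(1+\sum_{j\notin S}s_j\Big)\Big(1+\sum_{j\in S}g_jP_j\Big)\quad\text{for all }S,$$
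hold with $D=M^{-L}$ and $P_j=1/L$.

*Proof.* See Appendix C. ∎

The cut-set bound is thus loose by a factor of order at least $L/\log L$, however large $M$ is. It could not have yielded Corollary 1(a) or (b).

## 6 Numerical Results

The table evaluates Corollary 1(a), rounded upward. Each entry bounds the gain in signal-to-distortion ratio that any code can have over SSCC, for any number of sensors.

| Spacing of gains and of SMNRs | Limit of strong links ($c\to1$) | Any power ($c=4/3$) |
|---|---|---|
| 10 dB | 8.7 dB | 9.9 dB |
| 20 dB | 3.1 dB | 4.4 dB |
| 30 dB | 1.1 dB | 2.4 dB |
| 40 dB | 0.35 dB | 1.6 dB |

In the line model of [1], fix any distinct sensor positions strictly between the source and the fusion center. Both spacings tend to infinity as the two path-loss exponents grow. The bound on $D_S/D^*$ then tends to $c$.

## Appendix A: Proof of Lemma 3

Fix $k$, and write
$$\nu=\frac{a_1+\dots+a_{k-1}}{a_k}\le\mu,\qquad \Delta=\frac{y_k^2-y_{k-1}^2}{a_k},\qquad t=t_{k-1},\qquad \beta=\frac B{1+\nu}.$$
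Then $\Delta\le x_k+2\sqrt{\nu tx_k}$ and $t_k-t=(\Delta-t)/(1+\nu)$. Consequently
$$\Delta+B(t_k-t)=(1+\beta)\Delta-\beta t\le(1+\beta)x_k+2(1+\beta)\sqrt{\nu x_kt}-\beta t .$$
The maximum of the right side over $t\ge0$ is
$$\Big(1+\beta+\frac{(1+\beta)^2\nu}\beta\Big)x_k=\frac{(1+\nu+B)(\nu+B)}B\,x_k\le\frac{(1+\mu+B)(\mu+B)}B\,x_k=\lambda x_k .$$
Sum over $k>i$ and use $t_L\ge0$. ∎

## Appendix B: Proof of Theorem 3

Write $m=m_s$ and $m'=m_g$. The symbols $C,C_1$ denote absolute constants. We use a code with $n=1$. The first $m$ sensors convey a sum modulo an integer, an idea taken from [14, 15], and the other $m'$ sensors beamform a refinement.

**Network and encoders.** Sensors $1,\dots,m$ have SMNR $s=\sigma^{-2}=M^{m+1}$, where $M\ge3$ is large. Sensor $m+i$ has SMNR $st^i$, where $t$ will be taken large. Put
$$\ell=1280\log L,\quad \tau=\frac\sigma L,\quad \delta=8\sigma\sqrt{\frac\ell m},\quad \alpha=\sqrt{\ell m'},\quad p=\lceil7L^2\sqrt\ell\,\rceil,\quad k_j=\Big\lfloor\frac{X_j}\tau\Big\rfloor .$$
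With $\{\cdot\}$ denoting the fractional part, let
$$\sqrt{g_j}\,Y_j=\begin{cases}3\alpha\big(mp\,k_1+(k_1\bmod p)\big),&j=1,\\ 3\alpha\,(k_j\bmod p),&2\le j\le m,\\ (\alpha/m')\{X_j/\delta\},&j>m.\end{cases}$$

For a suitable $C_1$, these signals have second moments at most $L^{C_1}s/4$, $L^{C_1}$ and $\ell/m'$, respectively. Choose $g_1=L^{C_1}s$, $g_j=L^{C_1}M^j$ for $2\le j\le m$, and $g_j=2\ell$ for $j>m$. The total power is at most $\frac14+\frac16+\frac12<1$. For large $M$ and $t$, the gain $g_1$ is the largest, and the octave counts and crowdings are as claimed.

**Decoder.** The decoder takes four steps.

1. Round $Z/(3\alpha)$ to the nearest integer $v$, and put $\hat k_1=\lfloor v/(mp)\rfloor$.
2. Let $\Sigma$ be the integer congruent to $v$ modulo $p$ that is nearest to $m\hat k_1$.
3. Put $\bar X=\tau\Sigma/m$.
4. Output the number congruent to $\delta(Z-3\alpha v)/\alpha$ modulo $\delta$ that is nearest to $\bar X$.

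The last $m'$ signals add up to a number in $[0,\alpha]$. Hence $|\hat k_1-k_1|\le2+|W|$, and for every $t$,
$$|\hat X_0-X_0|\le\delta+\tau p+\tau(3+|W|)+|N_1|\le C\sigma\big(L\sqrt\ell+|W|\big)+|N_1|.\tag{8}$$

**Distortion.** First take $t=\infty$, so that those signals add up to $\alpha\{X_0/\delta\}$. Let $G$ be the event that
$$|W|\le\frac{\sqrt\ell}8,\qquad \max_{j\le m}|N_j|\le\sigma\sqrt\ell,\qquad \Big|\frac1m\sum_{j\le m}N_j\Big|\le\frac\delta8 .$$
Gaussian tail bounds give $\Pr(G^c)\le2(m+2)e^{-\ell/128}\le4L^{-9}$.

On $G$ we have $|\alpha\{X_0/\delta\}+W|<3\alpha/2$. Hence $v=mp\,k_1+\sum_{j\le m}(k_j\bmod p)$ and $\hat k_1=k_1$. Also
$$\Big|\sum_{j\le m}k_j-mk_1\Big|\le3L^2\sqrt\ell<\frac p2,$$
so $\Sigma=\sum_{j\le m}k_j$. It follows that $|\bar X-X_0|\le\delta/8+\tau\le\delta/4$. Since $|\delta W/\alpha|\le\delta/8$, the output is exactly $X_0+\delta W/\alpha$.

Off $G$ we use (8) and the Cauchy–Schwarz inequality. The distortion is at most
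$$\frac{\delta^2}{\alpha^2}+C\sigma^2L^2\ell\sqrt{\Pr(G^c)}\le\frac{C\sigma^2}{mm'}.$$
The decoder has countably many discontinuities, and $Z$ has a density. By dominated convergence with (8), the distortion for finite $t$ tends to the distortion for $t=\infty$. Thus $D^*(1)\le C/(smm')$ for large $t$.

**Separate coding.** Let $D$ satisfy (1), and put $R=\sum_{j\le m}r_j$. Taking $S$ to be all sensors, and then the last $m'$ sensors, gives
$$\frac{e^R}D\le1+L^{C_1}s,\qquad \frac1D\le(1+sR)(1+2\ell).$$
If $1/D\ge s$, the first inequality gives $R\le C\log L$. In either case $1/D\le Cs\log^2L$. Combining this with the bound on $D^*(1)$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4

**Cut-set conditions.** Let $k$ be the largest index outside $S$, with $k=0$ if there is none. The two factors are at least $M^k$ and $M^{L-k}$.

**Achievability of SSCC.** Here $p_k=k$. Let $K=M^L/(2eL)$, which we may assume exceeds one. Apply Lemma 4 with $K_k=\min\{K,\,1+(1-e^{-1/L})\bar s_k\}$. Then $K_L=K$ and $r'_k\le1/L$. Either $T_k=1$, or $K_k\ge M^k/(2L)$ and hence $T_k\le M^{L-k}$. Since $w_k\le M^{k-L}/L$, the total power is at most one.

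**Converse.** By Corollary 1(a), it suffices to bound $1/D_S$. Let $1/D=uM^L$ satisfy (1). The sets $S=\{k+1,\dots,L\}$ give
$$u\exp\Big(\sum_{j>k}r_j\Big)\le\alpha_k\beta_k,\qquad \alpha_k=\frac{1+\sum_{j\le k}q_j}{M^k},\qquad \beta_k=\frac{1+\sum_{j>k}g_jP_j}{M^{L-k}}.$$
Summing geometric series shows that $\alpha_k\le2$ and $\sum_{k=0}^L\beta_k\le2+2L\le3L$.

Let $H=\lfloor L/2\rfloor$ and $R=\sum_{j>H}r_j$. Some $k\le H$ has $\beta_k\le6$, so $ue^R\le12$. Since $q_j\le M^jr_j$, we also have $\sum_{k>H}\alpha_k\le2+2R$. The Cauchy–Schwarz inequality now gives
$$\frac L2\sqrt u\le\sum_{k>H}\sqrt{\alpha_k\beta_k}\le\sqrt{6L(1+R)},$$
that is, $u\le24(1+R)/L$. If $u\ge1/L$, then $R\le\log(12L)$. In either case $u\le C(\log L)/L$.

**Uncoded transmission.** With $\sqrt{g_j}\,Y_j=a_jX_j$, the power constraint implies $\sum_ja_j^2/g_j\le1$. By the Cauchy–Schwarz inequality, the distortion satisfies
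$$\frac1D-1=\frac{(\sum_ja_j)^2}{1+\sum_ja_j^2/s_j}\le\sum_j\Big(\frac1{g_j}+\frac1{s_j}\Big)^{-1}\le\sum_j\sqrt{g_js_j}=L^{3/2}M^{(L+1)/2}.$$

**JSCC.** Put $K=1/D=1+\sum_jq_j$. In our notation, the condition of [1, Theorem 3] for $S=\{j\}$ reads
$$Ke^{r_j}\le K-q_j+\frac{g_jP_jK}{1+q_j}.$$
Hence $q_j^2\le g_jK$. Since $q_j\le s_j$, we get $q_j^3\le LM^{L+1}K$, and so $(K-1)^3\le L^4M^{L+1}K$. This implies $K\le3L^2M^{(L+1)/2}$. ∎

## References

[1] S. Wei, R. Kannan, S. Iyengar and N. S. Rao, "Energy efficient estimation of Gaussian sources over inhomogeneous Gaussian MAC channels," arXiv:0709.4035, 2007.

[2] M. Gastpar and M. Vetterli, "Power, spatio-temporal bandwidth, and distortion in large sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 23, 2005.

[3] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

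[4] C. Tian, J. Chen, S. Diggavi and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428, 2015.

[5] H. Behroozi, F. Alajaji and T. Linder, "On the optimal performance in asymmetric Gaussian wireless sensor networks with fading," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[6] N. Jiang, Y. Yang, A. Høst-Madsen and Z. Xiong, "On the minimum energy of sending correlated sources over the Gaussian MAC," arXiv:1301.1061, 2013.

[7] B. Chern and A. Özgür, "Achieving the capacity of the N-relay Gaussian diamond network within log N bits," arXiv:1207.5660, 2012.

[8] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] V. Prabhakaran, D. Tse and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. IEEE ISIT*, 2004.

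[10] S. Yu. Efroimovich, "Information contained in a sequence of observations," *Probl. Inf. Transm.*, vol. 15, 1979.

[11] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[12] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[13] A. Gohari and C. Nair, "Outer bounds for multiuser settings: the auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.
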